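# On the Injectivity of Multiset Networks with Finite-Precision Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite witness theorems show that a few random features separate all inputs of a model. For instance, $2nd+1$ analytic neurons followed by a sum are injective on multisets of $n$ points in $\mathbb R^d$. These theorems hold for almost every *real* parameter, so they give no guarantee for parameters stored in a finite number format. We study how many bits the parameters need. For semi-algebraic families, we prove a trade-off between the number of features and their precision, with a matching lower bound. We then treat neural networks with sigmoid, tanh, softplus, SiLU, GELU, and similar activations. On bounded inputs, $(2+\eta)nd$ neurons with random $O_\eta(\log n)$-bit parameters are injective with high probability, in every dimension $d$. This precision is optimal up to a constant factor at every width. The same networks satisfy a uniform lower Hölder bound with the best possible exponent.

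## 1 Introduction

Networks on sets, point clouds, and graphs commonly encode a multiset $X=\{\!\{x_1,\dots,x_n\}\!\}$ in $\mathbb R^d$ by

$$\Phi(X)=\Big(\sum_{i=1}^n\sigma(\langle a_j,x_i\rangle+b_j)\Big)_{j=1}^m. \tag{1}$$

Injectivity of such sums underlies the universality of DeepSets (Zaheer et al., 2017) and the expressive power of graph networks (Xu et al., 2019).

The required width is well understood. Amir et al. (2023) proved that if $\sigma$ is analytic and not a polynomial, then $m=2nd+1$ suffices for almost every choice of parameters. Their tool is a *finite witness theorem*, which extends a theorem of Dym and Gortler (2024) on semi-algebraic invariants.

Both theorems exclude an unspecified null set. Stored parameters come from a finite set $\mathbb M\subset\mathbb R$, and the null set can contain all of them. For example,

$$\sigma(t)=e^t\prod_{a,b\in\mathbb M}(t-b)(t-a-b)$$

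is analytic and not a polynomial. Yet every neuron with parameters in $\mathbb M$ vanishes at both $0$ and $e_1$, so (1) is not injective at any width.

Dym and Gortler raised the finite-precision problem and outlined an approach to it. We address its quantitative form: *how many bits per parameter are needed to separate all real inputs with a nearly unchanged number of features?*

**Summary of results.** Section 3 concerns semi-algebraic families, where $D+1$ real witnesses suffice for a set of dimension $D$.

- We prove that $D+s$ random witnesses with $O((1+D/s)\log(2qr))$ bits per parameter suffice on $\mathbb R^D$, if the family is described by $q$ polynomials of degree $r$.
- We construct families with $r=1$ for which this is tight for all $s\le D$, however the fixed-point witnesses are chosen.

Section 4 contains our main results. They concern network (1) with standard analytic activations, which is not semi-algebraic.

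- On bounded inputs, width $(2+\eta)nd$ is achieved with $O_\eta(\log n)$ bits, independently of $d$. The original width $2nd+1$ is achieved with $O(nd\log(nd))$ bits.
- At least $\frac12\log_2 n$ bits are necessary for every width, number format, and continuous activation.
- The networks satisfy $\|\Phi(X)-\Phi(Y)\|_\infty\ge c\,\mathrm{dist}(X,Y)^n$ for all pairs simultaneously, with a quantitative constant $c$. The exponent $n$ is optimal.

**Organization.** Section 2 gives the definitions, and Sections 3–4 state the results. Sections 5–7 cover earlier work, limitations, and conclusions. The proofs are in the appendices.

## 2 Problem Setup

### 2.1 Number Formats

A *format* is a finite nonempty set $\mathbb M\subset\mathbb R$, and its precision is $\log_2|\mathbb M|$ bits. The $B$-bit fixed-point format is

$$\mathbb M_B=\{k2^{1-B}: k\in\mathbb Z,\ -2^{B-1}\le k<2^{B-1}\}.$$

*Random parameters* are independent and uniform in $\mathbb M$. Inputs are always real.

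### 2.2 Witnesses

**Definition 2.1.** A function $F:Z\times\mathbb R^W\to\mathbb R$ is *separating* if $\{\theta:F(z;\theta)=0\}$ has empty interior for every $z\in Z$. Parameters $\theta_1,\dots,\theta_m$ are *witnesses* for $F$ if every $z\in Z$ has some $j$ with $F(z;\theta_j)\ne0$.

In applications, $z=(x,y)$ is a pair of inequivalent inputs and $F(z;\theta)=f(x;\theta)-f(y;\theta)$. Witnesses then give features $f(\cdot\,;\theta_j)$ that separate all such pairs.

### 2.3 Multisets

Let $n\ge2$, and let $\mathcal S_{n,d}$ be the set of $n$-point multisets in the unit $\ell_1$-ball of $\mathbb R^d$. Any other bounded domain reduces to this one by multiplying all weights by one common power of two. We use the bottleneck distance

$$\mathrm{dist}(X,Y)=\min_\pi\max_i\|x_i-y_{\pi(i)}\|_2,$$

where $\pi$ ranges over permutations.

## 3 Finite-Precision Witnesses for Semi-Algebraic Families

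**Definition 3.1.** For positive integers $N,D,q,r$, we say that $F$ has *complexity* $(N,D,q,r)$ if:

- $Z$ lies in a real algebraic subset of $\mathbb R^N$ of dimension at most $D$, defined by polynomials of degree at most $r$;
- whether $F(z;\theta)=0$ is determined by the signs of $q$ fixed polynomials in $(z,\theta)$ of degree at most $r$.

### 3.1 Upper Bound on the Precision

**Theorem 3.2.** *Let $F$ be separating with complexity $(N,D,q,r)$. For every format $\mathbb M$ and $s\ge1$, random $\theta_1,\dots,\theta_{D+s}\in\mathbb M^W$ fail to be witnesses with probability at most*

$$2(2r)^N(66q)^D\left(\frac{9qr}{|\mathbb M|}\right)^s.$$

For $N=D$, a precision of $O((1+D/s)\log(2qr))$ bits makes this probability small. Suppose that $s\ge\eta D$ for a fixed $\eta>0$. Then the phase-retrieval features $\langle\theta,x\rangle^2$ need $O(1)$ bits. The max filters $\max_{g\in G}\langle\theta,gx\rangle$ of a finite orthogonal group (Cahill et al., 2025) need $O(\log|G|)$ bits.

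### 3.2 Lower Bound on the Precision

The factor $D/s$ cannot be removed, even by choosing the witnesses carefully.

**Theorem 3.3.** *Let $1\le s\le D$ and $R\ge\max\{D,3\}$, and put $q=D(D+1)R+1$. There is a separating $F$ with complexity $(D,D,q,1)$ that has no $D+s$ witnesses in $\mathbb M_B$ whenever*

$$B\le\tfrac16\lfloor D/s\rfloor\log_2q.$$

Thus keeping exactly $D+1$ witnesses can cost $\Omega(D\log D)$ bits for a family in which $1.01D$ witnesses need only $O(\log D)$ bits.

## 4 Finite-Precision Witnesses for Neural Networks

**Definition 4.1.** An analytic function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if, for some integer $\kappa\ge0$,

$$\sigma^{(\kappa)}(t)=\int_{\mathbb R}e^{i\xi t}w(\xi)\,d\xi,$$

where $w\ge0$ is continuous and integrable and $w(0)>0$.

To see that this covers standard activations, let $H$ be the logistic or the Gaussian distribution function. The Fourier transform $\chi$ of $H'$ is $\pi\xi/\sinh(\pi\xi)$ or $e^{-\xi^2/2}$, which is positive and decreasing in $|\xi|$. Hence sigmoid, tanh, and erf are admissible with $\kappa=1$, and softplus with $\kappa=2$. SiLU and GELU have the form $tH(t)$. Their second derivatives have Fourier transform $\chi-\xi\chi'>0$, so they are admissible too.

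From here on, $C$ and $c$ denote positive constants that depend only on $\sigma$ and may change between occurrences.

### 4.1 Injectivity and Stability

**Theorem 4.2.** *Let $\sigma$ be admissible. Let distinct elements of $\mathbb M\subset[-1,1]$ differ by at least $2^{-\Lambda}$, where $\Lambda\ge1$. Give (1) width $m=2nd+s$, with $s\ge1$, and random parameters. Except with probability at most*

$$(Cn^4\Lambda)^{2nd}\left(\frac{Cn^2}{|\mathbb M|}\right)^s,$$

*all $X,Y\in\mathcal S_{n,d}$ satisfy*

$$\|\Phi(X)-\Phi(Y)\|_\infty\ge2^{-C\Lambda n\log n}\left(\frac{\mathrm{dist}(X,Y)}{\sqrt d}\right)^n. \tag{2}$$

*In particular, $\Phi$ is then injective on $\mathcal S_{n,d}$.*

The theorem covers both floating-point and fixed-point formats. For the latter it takes a simple form.

**Corollary 4.3.** *Let $\lambda=1+nd/s$ and $B\ge C\lambda\log(n\lambda)$. With random parameters in $\mathbb M_B$, inequality (2) holds with $\Lambda=B$ with probability at least $1-2^{-Bs/2}$.*

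Taking $s=\lceil\eta nd\rceil$ gives $B=O_\eta(\log n)$. Taking $s=1$ gives $B=O(nd\log(nd))$.

There are two immediate consequences. First, by compactness, every continuous function on $\mathcal S_{n,d}$ is a continuous function of this one low-precision encoding. Second, multisets at distance at least $\varepsilon\le1$ remain distinct when the features are computed to

$$O\big(Bn\log n+n\log(\sqrt d/\varepsilon)\big)$$

binary places.

The proof of Theorem 4.2 has two steps. Fix the weights of a neuron, and let $\nu$ be the signed measure given by the difference of the two projected multisets. Let $\|\nu\|$ be the size of its first $2n$ moments.

1. For all but $O(n\log n)$ values of the bias, the neuron separates the multisets by a fixed multiple of $\|\nu\|$.
2. Replacing $\sigma$ by a polynomial of degree $O(\Lambda n\log n)$ changes this separation by a smaller multiple of $\|\nu\|$.

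Both estimates are relative to $\|\nu\|$, so they remain useful when the multisets are arbitrarily close. Separation is therefore certified by low-degree polynomial inequalities in the inputs, and the counting argument behind Theorem 3.2 applies to these certificates.

### 4.2 Lower Bounds

**Theorem 4.4.** *Consider (1) with any width.*

1. *If $\sigma$ is continuous, the parameters lie in $\mathbb M$, and $\Phi$ is injective on $\mathcal S_{n,d}$, then $|\mathbb M|\ge\sqrt n$.*
2. *If $\sigma$ is $C^n$, no choice of real parameters gives $\|\Phi(X)-\Phi(Y)\|_\infty\ge\gamma\,\mathrm{dist}(X,Y)^\alpha$ on $\mathcal S_{n,d}$ with $\gamma>0$ and $0<\alpha<n$.*

Part 1 adapts the dimension argument of Wagstaff et al. (2019). Part 2 is the moment-matching obstruction of Davidson and Dym (2025). Together with Corollary 4.3, they show that the precision $\Theta(\log n)$ and the exponent $n$ are optimal, and that one network attains both.

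### 4.3 Unbounded Inputs

For the sigmoid, boundedness can be dropped at a modest cost.

**Theorem 4.5.** *Let $\sigma$ be the sigmoid, $m=6nd$, and $B\ge18+\log_2(n^3d)$. With random parameters in $\mathbb M_B$, the map $\Phi$ is injective on all $n$-point multisets in $\mathbb R^d$ with probability at least $1-2^{-nd}$.*

## 5 Related Work

Dimension arguments for generic separation were used by Sontag (2002) for analytic systems, by Dym and Gortler (2024) for invariants, and by Amir et al. (2023) for neural networks. Dym et al. (2025) give sharper dimension and distortion bounds for sorting-based embeddings. Wang et al. (2024) construct injective embeddings of larger polynomial width. Davidson and Dym (2025) study Hölder bounds in expectation over the parameters, whereas (2) holds for one finite network and all pairs. We know of no earlier precision bound for (1) with these activations at width $O(nd)$ on real inputs.

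Aamand et al. (2022) and Bravo et al. (2024) study small graph networks with discrete labels. There, a fixed graph size leaves finitely many inputs, so a union bound is available. Our inputs form a continuum.

Small witness sets are also studied in algebraic complexity. Heintz and Schnorr (1980) obtain short test sequences on small grids for polynomial families, and Koiran (1999) uses effective witness sequences over the reals. Theorem 3.2 belongs to this line. Its proof combines two known tools: the double-sampling argument for $\varepsilon$-nets (Haussler and Welzl, 1987; Komlós et al., 1992) and a bound on sign patterns (Basu et al., 2005). Our main additions are the matching lower bound and the treatment of analytic activations.

Counting the bad values of a bias while all other parameters are fixed is a technique that Lee et al. (2023) use for non-differentiable parameters. Controlling high moments by low ones is a form of Taylor domination (Batenkov and Yomdin, 2016). Lemma B.4 is related to the discrete Turán–Nazarov inequality of Friedland and Yomdin (2013).

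## 6 Discussion

**Extensions.** Injectivity in Theorem 4.2 extends to multisets of size at most $n$. Pairs of different sizes always give $\nu\ne0$, and a union bound over the sizes costs a factor $(n+1)^2$.

**Limitations.** The constants are not optimized, so we make no claim about a particular 16- or 32-bit implementation. Admissibility excludes some analytic activations, such as the sine; the example in Section 1 shows that some restriction is needed. Logarithmic precision applies to the parameters, while the features need more. Finally, Theorem 3.3 concerns a specially constructed family. We do not determine whether (1) can have width exactly $2nd+1$ with $O(\log n)$ bits.

## 7 Conclusion

Finite witness theorems remain valid for semi-algebraic families and standard analytic networks when parameters have finite precision. A small fraction of additional features reduces the sufficient precision to a logarithmic number of bits. For multiset networks, this gives the optimal order of precision together with the optimal Hölder exponent.

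## A Bounds for Semi-Algebraic Families

### A.1 Lemmas (Basic)

We use the following theorem of Basu et al. (2005). Let $V\subset\mathbb R^N$ be a real algebraic set of dimension at most $D$, defined by polynomials of degree at most $r$. Then $S\ge D$ polynomials of degree at most $r$ realize at most

$$r(2r-1)^{N-1}\sum_{j\le D}4^j\binom Sj\le(2r)^N(4eS/D)^D \tag{3}$$

sign vectors on $V$.

**Lemma A.1.** *Let $Z\subset V$, and let $\theta$ be a random variable with finitely many values. For each value of $\theta$, let $E_\theta\subset Z$ be a set whose membership is determined by the signs of $q$ polynomials in $z$ of degree at most $r$. Let $p>0$ satisfy $\Pr[z\in E_\theta]\le p$ for every $z\in Z$. Then $m=D+s$ independent copies of $\theta$ satisfy*

$$\Pr\Big[\bigcap_{j\le m}E_{\theta_j}\ne\emptyset\Big]\le2(2r)^N(66q)^D(9p)^s.$$

*Proof.* We may assume $p\le1$. Call the probability $P$, and extend the sample to $t=\lceil m/p\rceil\le2m/p$ independent copies. The *trace* of $z$ is $\{j\le t:z\in E_{\theta_j}\}$.

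If the intersection is nonempty, choose a point $z$ in it as a function of $\theta_1,\dots,\theta_m$. By Markov's inequality, with conditional probability at least $1/2$ its trace has at most $m+2pt\le3pt$ elements. So with probability at least $P/2$, some trace of size at most $3pt$ contains $\{1,\dots,m\}$.

Now permute the sample uniformly at random, which preserves its distribution. A fixed trace of size at most $3pt$ covers the first $m$ positions with probability at most $(3p)^m$. By (3), there are at most $(2r)^N(4eqt/D)^D$ traces. Hence

$$P\le2(2r)^N\left(\frac{8eqm}{Dp}\right)^D(3p)^{D+s}.$$

The claim follows from $(m/D)^D\le e^s$, $24e<66$, and $3e<9$. ∎

### A.2 Theorem 3.2 (Main Proof)

Fix $z$. Let $Q$ be the product of those defining polynomials that do not vanish identically as polynomials in $\theta$. Near any $\theta$ with $Q(\theta)\ne0$, all $q$ signs are constant. If $F(z;\theta)=0$ at such a point, then the zero set has an interior point, which is excluded.

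Thus $F(z;\theta)=0$ implies $Q(\theta)=0$. The Schwartz–Zippel lemma bounds the probability of this by $\deg Q/|\mathbb M|\le qr/|\mathbb M|$. Apply Lemma A.1 with $E_\theta=\{z:F(z;\theta)=0\}$. ∎

### A.3 Theorem 3.3 (Main Proof)

For $z\in\mathbb R^D$ and $\theta\in\mathbb R$, put $z_0=0$ and

$$F(z;\theta)=\theta\prod_{\substack{0\le i,j\le D\\ i\ne j}}\ \prod_{k=1}^R(z_i-z_j-k\theta).$$

For each $z$ this is a nonzero polynomial in $\theta$, so $F$ is separating. Its $q$ linear factors give the stated complexity.

Let $t=1+\lfloor D/s\rfloor$. Since $q\le(R+1)^3$ and $R\ge3$, the assumption on $B$ gives $2^B\le((R+1)/2)^{t-1}$. As $t\le2^{t-1}$, we obtain

$$tR\,2^B<(R+1)^t. \tag{4}$$

Take any $\theta_1,\dots,\theta_{D+s}\in\mathbb M_B$, and choose $s$ disjoint groups of $t$ indices. Within a group, the sums $\sum k_j\theta_j$ with $k_j\in\{0,\dots,R\}$ take at most $tR2^B$ values. By (4), two of them coincide. This gives a nontrivial integer relation $\sum\ell_j\theta_j=0$ with $|\ell_j|\le R$.

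We now choose the coordinates of $z$. For each relation with $u$ nonzero coefficients, use the $u-1$ proper partial sums of its $u$ terms. For each index $j$ outside the supports of the relations, use $\theta_j$ itself. This fills exactly $(D+s)-s=D$ coordinates.

If $u=1$, the parameter in the relation is zero, so the factor $\theta$ vanishes. If $u\ge2$, each term $\ell_j\theta_j$ is a difference of two entries of $(z_0,\dots,z_D)$ with distinct indices, because the partial sums start and end at $z_0=0$. Every remaining $\theta_j$ equals some $z_i-z_0$. Hence $F(z;\theta_j)=0$ for all $j$. ∎

## B Upper Bounds for Neural Networks

Throughout, $\nu$ is a real signed measure with at most $2n$ atoms, all in $[-1,1]$. Define

$$\mu_k=\int t^k\,d\nu(t),\qquad\|\nu\|^2=\sum_{k=0}^{2n-1}\mu_k^2,\qquad g_\nu(b)=\int\sigma(t+b)\,d\nu(t).$$

The Chebyshev series of an analytic function converges geometrically on a complex neighborhood of its interval (Trefethen, 2013, Ch. 8). We can therefore fix $\rho\in(0,1]$ such that $\sigma$ is holomorphic near the closed complex $2\rho$-neighborhood of $[-2,2]$, and real polynomials $P_r$ of degree at most $r$ such that

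$$|\sigma-P_r|\le Ce^{-cr}\quad\text{on this neighborhood.} \tag{5}$$

### B.1 Lemmas (Basic)

**Lemma B.1.** *For every smooth $\varphi:[-1,1]\to\mathbb C$,*

$$\Big|\int\varphi\,d\nu\Big|\le\|\nu\|\sum_{j=0}^{2n-1}2^j\,\frac{\sup|\varphi^{(j)}|}{j!}.$$

*In particular, $|\mu_k|\le3^k\|\nu\|$ for all $k$, and $\|\nu\|=0$ only if $\nu=0$.*

*Proof.* Let $t_1,t_2,\dots$ be the atoms. The integral is unchanged if $\varphi$ is replaced by its Newton interpolant

$$\sum_j\varphi[t_1,\dots,t_{j+1}]\prod_{i\le j}(t-t_i).$$

By the Hermite–Genocchi formula, the $j$-th divided difference has modulus at most $\sup|\varphi^{(j)}|/j!$. The product has degree $j<2n$ and coefficients of total modulus at most $2^j$, so its integral has modulus at most $2^j\|\nu\|$. For $\varphi=t^k$, use $\sum_j2^j\binom kj\le3^k$. ∎

**Lemma B.2.** *Let $u_1\le\dots\le u_n$ and $v_1\le\dots\le v_n$ lie in $[-1,1]$. Put $\nu=\sum\delta_{u_i}-\sum\delta_{v_i}$ and $\beta=\max_i|u_i-v_i|$. Then $\|\nu\|\ge e^{-Cn\log n}\beta^n$.*

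*Proof.* By symmetry, assume $v_i-u_i=\beta>0$ for some $i$. Let $U$ and $V$ be the monic polynomials with roots $u_j$ and $v_j$.

The points $u_j$ cut $(u_i,v_i)$ into at most $n$ intervals. The midpoint $t_0$ of the longest one has distance at least $\beta/(2n)$ from every $u_j$. So $|U|\ge(\beta/2n)^n$ on the boundary of the rectangle

$$-2\le\operatorname{Re}\zeta\le t_0,\qquad|\operatorname{Im}\zeta|\le1.$$

The rectangle contains at least $i$ roots of $U$ and at most $i-1$ roots of $V$. By Rouché's theorem, $|U-V|\ge(\beta/2n)^n$ at some boundary point.

Let $\Delta_k$ be the absolute difference between the $k$-th elementary symmetric polynomials of $u$ and $v$. Power sums are bounded by $n$, and elementary symmetric polynomials by $2^n$. Newton's identities thus give

$$\Delta_k\le n\max_{j<k}\Delta_j+2^n\|\nu\|,\qquad\Delta_0=0.$$

Hence $\Delta_k\le(n+1)^{k-1}2^n\|\nu\|$, and $|U-V|\le e^{Cn\log n}\|\nu\|$ on the rectangle. Comparing the two estimates proves the claim. ∎

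### B.2 Lemmas (Technical)

**Lemma B.3.** *If $\sigma$ is admissible and $\|\nu\|=1$, then*

$$\int g_\nu^{(\kappa)}(-t)\,d\nu(t)\ge e^{-Cn\log n}.$$

*Proof.* Put $\hat\nu(\xi)=\int e^{i\xi t}d\nu(t)=\sum_k\mu_k(i\xi)^k/k!$. By admissibility, the left-hand side equals

$$\iint\sigma^{(\kappa)}(t'-t)\,d\nu(t')\,d\nu(t)=\int w(\xi)|\hat\nu(\xi)|^2\,d\xi.$$

Choose $0<\xi_0\le1/3$ such that $w\ge w(0)/2$ on $I=[-\xi_0,\xi_0]$. It suffices to bound $\|\hat\nu\|_{L^2(I)}$ from below.

Let $T$ be the Taylor polynomial of $\hat\nu$ of degree $L\ge4n$. By Lemma B.1, on $I$ we have

$$|\hat\nu-T|\le\sum_{k>L}1/k!\le1/L!.$$

Since $\|\nu\|=1$, some coefficient of $T$ has modulus at least $1/(2n)!$. Expansion in Legendre polynomials shows that every coefficient of $T$ has modulus at most $C_0^L\|T\|_{L^2(I)}$, where $C_0$ depends only on $\xi_0$. Therefore

$$\|\hat\nu\|_{L^2(I)}\ge\frac{C_0^{-L}}{(2n)!}-\frac1{L!}.$$

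We have $L!/(2n)!\ge(L-2n)!\ge(L/2e)^{L/2}$ for $L\ge6$. Taking $L=C_1n$ with a large integer $C_1$ makes the second term at most half of the first. The resulting bound is at least $e^{-Cn\log n}$. ∎

**Lemma B.4.** *Let $\sigma$ be admissible. There is an integer $J$ with $2n\le J\le Cn\log n$ such that the following holds. If $\nu\ne0$ and distinct points of $\mathbb M\subset[-1,1]$ differ by at least $h$, where $0<h\le1/2$, then*

$$\#\{b\in\mathbb M:|g_\nu(b)|\le h^{2J}\|\nu\|\}\le CJ.$$

*Proof.* Normalize $\|\nu\|=1$ and write $g=g_\nu$. By Lemma B.1 and Cauchy's estimates, $|g|\le A:=e^{Cn}$ on the closed complex $\rho$-neighborhood of $[-1,1]$.

Suppose that a subinterval of $[-1,1]$ with center $x_0$ and length at most $\rho/4$ contains $J$ of the counted points, say $b_1,\dots,b_J$. We derive a contradiction.

**Step 1: $g$ is small on one disc.** Let $Q$ be the Lagrange interpolant of $g$ at these points, and let $|\zeta-x_0|\le\rho/4$. Since $|\zeta-b_j|\le3\rho/8\le3/8$,

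$$|Q(\zeta)|\le J(3/8)^{J-1}h^{2J-(J-1)}\le2^{-J}.$$

Hermite's remainder formula gives

$$g(\zeta)-Q(\zeta)=\frac1{2\pi i}\oint_{|\omega-x_0|=\rho}\ \prod_{j=1}^J\frac{\zeta-b_j}{\omega-b_j}\cdot\frac{g(\omega)}{\omega-\zeta}\,d\omega.$$

Here $|\omega-b_j|\ge7\rho/8$, so the remainder has modulus at most $\frac43A(3/7)^J$. Thus $|g(\zeta)|\le3A2^{-J}$.

**Step 2: $g$ is small near the whole interval.** For $x\in[-1,1]$, put

$$S(x)=A^{-1}\max_{|\zeta-x|\le\rho/4}|g(\zeta)|\le1.$$

Apply Hadamard's three-circles theorem at $x$ with radii $\rho/4$, $\rho/2$, and $\rho$. It gives $S(x')\le S(x)^{1/2}$ whenever $|x'-x|\le\rho/4$. Iterating from $x_0$, we obtain

$$S(x)\le(3\cdot2^{-J})^\alpha\quad\text{for all }x\in[-1,1],\qquad\alpha=2^{-\lceil8/\rho\rceil}.$$

**Step 3: comparison with Lemma B.3.** By Cauchy's estimates, for $j<2n$,

$$\sup_{[-1,1]}\frac{|g^{(\kappa+j)}|}{j!}\le\frac{(\kappa+j)!}{j!}\Big(\frac4\rho\Big)^{\kappa+j}A(3\cdot2^{-J})^\alpha\le e^{Cn}2^{-\alpha J}.$$

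Lemma B.1 now gives $\big|\int g^{(\kappa)}(-t)\,d\nu(t)\big|\le e^{Cn}2^{-\alpha J}$. This contradicts Lemma B.3 if $J=\lceil C_2n\log n\rceil$ with $C_2$ large enough.

So every such subinterval contains fewer than $J$ counted points, and $\lceil8/\rho\rceil$ subintervals cover $[-1,1]$. ∎

### B.3 Theorem 4.2 and Corollary 4.3 (Main Proofs)

Put $h=2^{-\Lambda}$ and $\tau=h^{2J}$. Let $Z\subset\mathbb R^{2nd}$ consist of the tuples $z=(x_1,\dots,x_n,y_1,\dots,y_n)$ that represent distinct $X,Y\in\mathcal S_{n,d}$. For $\theta=(a,b)\in\mathbb M^{d+1}$, define

$$\nu=\sum_i\delta_{\langle a,x_i\rangle}-\sum_i\delta_{\langle a,y_i\rangle},\qquad G=\int P_r(t+b)\,d\nu(t).$$

The atoms of $\nu$ lie in $[-1,1]$, and $g_\nu(b)$ is the difference between the neuron's outputs on $X$ and $Y$.

By (5), Cauchy's estimates, and Lemma B.1, $|g_\nu(b)-G|\le e^{Cn-cr}\|\nu\|$. We can therefore fix $r$ with $2n\le r\le C\Lambda n\log n$ such that, for all $z$ and $\theta$,

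$$|g_\nu(b)-G|\le\tfrac13\tau\|\nu\|. \tag{6}$$

Let $E_\theta$ be the set of $z\in Z$ that satisfy at least one of the following:

- **(a)** $\langle a,x_i-y_k\rangle^2<\dfrac{h^2}{4d}\|x_i-y_k\|_2^2$ for some $i,k$;
- **(b)** $G^2\le\frac49\tau^2\|\nu\|^2$.

For fixed $\theta$, these are $n^2+1$ polynomial inequalities in $z$ of degree at most $2r$.

**A fixed pair rarely lies in $E_\theta$.** Fix $z$ and $v=x_i-y_k$. If $v=0$, the inequality in (a) is false. Otherwise it implies $|\langle a,v\rangle|<h\|v\|_\infty/2$. Fix every coordinate of $a$ except one at which $|v_l|$ is largest. That coordinate must then lie in an open interval of length $h$, which contains at most one element of $\mathbb M$. So (a) has probability at most $n^2/|\mathbb M|$.

If (a) fails, matching the projected multisets in sorted order shows that the quantity $\beta$ in Lemma B.2 satisfies

$$\beta\ge\frac{h}{2\sqrt d}\,\mathrm{dist}(X,Y)>0. \tag{7}$$

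In particular, $\nu\ne0$. By (6), condition (b) implies $|g_\nu(b)|\le\tau\|\nu\|$. The bias is independent of $a$, so Lemma B.4 bounds the conditional probability of (b) by $CJ/|\mathbb M|$. Altogether,

$$\Pr[z\in E_\theta]\le Cn^2/|\mathbb M|.$$

**All pairs are separated simultaneously.** Apply Lemma A.1 with $N=D=2nd$, $q=n^2+1$, and degree $2r$. Except with probability at most $(Cn^4\Lambda)^{2nd}(Cn^2/|\mathbb M|)^s$, every $z\in Z$ lies outside $E_{\theta_j}$ for some neuron $j$.

For that neuron, both (a) and (b) fail. By (6), (7), and Lemma B.2,

$$|\Phi_j(X)-\Phi_j(Y)|\ge\tfrac13\tau\|\nu\|\ge\tfrac13h^{2J}e^{-Cn\log n}\left(\frac{h\,\mathrm{dist}(X,Y)}{2\sqrt d}\right)^n.$$

This implies (2) and proves Theorem 4.2.

For Corollary 4.3, take $\Lambda=B$. The failure probability is at most

$$\big[(Cn^4B)^{2\lambda}\,Cn^2\,2^{-B}\big]^s.$$

If $B\ge C'\lambda\log(n\lambda)$ with $C'$ large enough, the bracket is at most $2^{-B/2}$. ∎

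### B.4 Theorem 4.5 (Main Proof)

Let $K=2^{B-1}$ and $D=2nd$. Describe a pair of distinct multisets by the $D$ positive coordinates $e^{x_{il}/K}$ and $e^{y_{il}/K}$.

Each weight has the form $k/K$ with an integer $|k|\le K$. Hence $\sigma(\langle a,x_i\rangle+b)$ is a ratio of polynomials of degree at most $dK$ in these coordinates, with a positive denominator. Let $E_\theta$ be the set of pairs on which the neuron's outputs agree. Clearing denominators shows that $E_\theta$ is defined by one polynomial equation of degree at most $2ndK$.

Fix a pair and cancel its common points. If $\nu=0$, a fixed remaining point of $X$ has the same projection as one of at most $n$ remaining points of $Y$. This has probability at most $n/(2K)$.

Otherwise, write $\nu=\sum c_i\delta_{t_i}$ with distinct $t_i$ and nonzero $c_i$. With $u=e^b$, the difference of the outputs is

$$\sum_i\frac{c_ie^{t_i}u}{1+e^{t_i}u}.$$

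The terms have distinct poles, so this rational function is nonzero. It has at most $2n$ zeros. Thus $\Pr[z\in E_\theta]\le3n/(2K)$.

Apply Lemma A.1 with $N=D$, $q=1$, and $s=2D$. Since $K\ge2^{17}n^3d$, the failure probability is at most

$$2\left[4ndK\cdot66\cdot\Big(\frac{27n}{2K}\Big)^2\right]^D=2\left[\frac{48114\,n^3d}{K}\right]^D\le2^{1-D}\le2^{-nd}.\qquad∎$$

## C Lower Bounds for Neural Networks

### C.1 Theorem 4.4 (Main Proof)

**Part 1.** Restrict $\Phi$ to the multisets $\{\!\{t_1e_1,\dots,t_ne_1\}\!\}$ with $-1<t_1<\dots<t_n<1$. On these inputs, a neuron depends only on its first weight and its bias. So $\Phi$ has at most $|\mathbb M|^2$ distinct coordinates. They give a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^{|\mathbb M|^2}$. Invariance of domain gives $|\mathbb M|^2\ge n$.

**Part 2.** Let $T_n$ be the Chebyshev polynomial of degree $n$. The polynomials $T_n+\frac12$ and $T_n-\frac12$ have disjoint sets of $n$ roots in $[-1,1]$, say $(u_i)$ and $(v_i)$. They differ only in the constant term, so the power sums of their roots agree up to order $n-1$.

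Put $X_\varepsilon=\{\!\{\varepsilon u_ie_1\}\!\}$ and $Y_\varepsilon=\{\!\{\varepsilon v_ie_1\}\!\}$. Their distance is a positive constant times $\varepsilon$. Taylor expansion of $\sigma$ at each bias gives $\|\Phi(X_\varepsilon)-\Phi(Y_\varepsilon)\|_\infty=O(\varepsilon^n)$. Letting $\varepsilon\to0$ rules out every exponent $\alpha<n$. ∎
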